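\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}

\def\ve{{\bm{e}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\mA{{\bm{A}}}
\def\mB{{\bm{B}}}
\def\mD{{\bm{D}}}
\def\mF{{\bm{F}}}
\def\mG{{\bm{G}}}
\def\mI{{\bm{I}}}
\def\mJ{{\bm{J}}}
\def\mP{{\bm{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{A Short Proof of the Explicit Superlinear Convergence Rates of Greedy and Random Broyden's Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
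\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ye, Lin and Zhang on the local superlinear rates of the greedy and random Broyden's methods. The original argument first establishes linear convergence and then upgrades it. We replace both stages by a single one-step lemma. The proof is self-contained, improves the constants, and shows that the iteration is well defined. It also resolves a discrepancy: the original statement measures the initial Jacobian error in the spectral norm, whereas its proof uses the Frobenius norm. We prove the Frobenius version for both methods and the spectral version for the greedy method. For the random method the spectral version is false, and we prove it with an extra factor of the optimal order $\sqrt n$.
\end{abstract}

\section{Introduction}

We study the local solution of a system of nonlinear equations
\begin{equation}\label{obj}
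\mF(\vx)=\bm 0,
\end{equation}
where $\mF:\sR^n\to\sR^n$ is differentiable with Jacobian $\mJ(\vx)$, and $n\ge2$. A quasi-Newton method takes the steps $\vx_{k+1}=\vx_k-\mB_k^{-1}\mF(\vx_k)$, with a cheaply updated matrix $\mB_k$ in place of $\mJ(\vx_k)$. Broyden's method \cite{broyden} corrects $\mB_k$ along the last step. Ye, Lin and Zhang \cite{ylz} instead correct one column of $\mB_k$ per iteration, chosen greedily or at random.

Their main theorem \cite[Theorem 4.3]{ylz} is the following. Let $\vx^*$ be a solution, let $c=\|\mJ(\vx^*)^{-1}\|$, and let $M$ be a Lipschitz constant of $\mJ$ at $\vx^*$. If the iteration is well defined and
\begin{equation}\label{eq:ylz-init}
48\sqrt n\,cM\norm{\vx_0-\vx^*}+c\norm{\mB_0-\mJ(\vx_0)}\le\frac13,
\end{equation}
then for all $k\ge0$,
\begin{equation}\label{eq:ylz}
\E\big[c\norm{\mB_k-\mJ(\vx_k)}\big]\le e\Big(1-\frac1n\Big)^{k/2},
\qquad
\E\left[\frac{\norm{\vx_{k+1}-\vx^*}}{\norm{\vx_k-\vx^*}}\right]\le e\Big(1-\frac1n\Big)^{k/2}.
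\end{equation}

The matrix norm in Eqs.~\eqref{eq:ylz-init} and \eqref{eq:ylz} has two readings. The proof in \cite{ylz} uses the Frobenius norm (see Eq.~(21) and Corollary 5.5 there), and we call that statement the \emph{Frobenius version}. The theorem is printed with the spectral norm, and we call that statement the \emph{spectral version}. We treat both. Our contributions are these.
\begin{enumerate}
\item We prove the Frobenius version for both methods by iterating one short lemma (Lemma~\ref{lemma:step}). The constant $48$ becomes $8$, the two factors $e$ become $1/3$ and $1/2$, and the nonsingularity of $\mB_k$ is proved rather than assumed.
\item We prove the spectral version for the greedy method by adding a pigeonhole argument. For the random method, we show that it is false for large $n$, and that it holds with an extra factor of order $\sqrt n$, which is optimal.
\item We deduce the two explicit rate theorems \cite[Theorems 4.4 and 4.5]{ylz}, under their printed hypothesis and with better constants.
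\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the notation, the assumptions and the basic property of the update. Section~\ref{sec:method} recalls the algorithm and states the results, and Section~\ref{sec:analysis} proves the theorems. Section~\ref{sec:conclusion} concludes. The counterexample is in Appendix~\ref{app:lower}.

\section{Related Work}\label{sec:related}

The local theory of Broyden's method goes back to Broyden, Dennis and Mor\'e \cite{bdm}. It has two stages: one first bounds the accumulated deterioration of $\mB_k$ to get linear convergence, and then uses the summability of the errors to get superlinear convergence. Lin, Ye and Zhang \cite{lyz-broyden} gave an explicit rate for the classical method.

For minimization, Rodomanov and Nesterov \cite{rn} introduced greedy quasi-Newton updates with explicit rates, and Lin, Ye and Zhang \cite{lyz-jmlr} extended these rates to random updates. Ye, Lin and Zhang \cite{ylz} carried the approach over to Eq.~\eqref{obj}, again in two stages. Liu, Chen, Luo and Lui \cite{block} later studied block versions of Broyden's update. To our knowledge, subsequent work has kept the two-stage plan; a recent example is the analysis of randomized quasi-Gauss--Newton methods by Liu and Luo \cite[Theorems 15 and 17]{liuluo}. We know of no earlier proof of the theorem above that is simpler than the original.

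Several of our ingredients are known. Tracking the matrix error plus a multiple of the iterate error is an idea from \cite{rn}, and such a sum, called $R_k$, drives the second stage of \cite{ylz}. Kovalev, Gower, Richt\'arik and Rogozin \cite{kovalev} analyze randomized BFGS with a joint Lyapunov function that contracts in expectation, which is close in spirit to our argument. Lemma~\ref{lemma:update} is contained in \cite[Proposition 1 and Lemma 4.1]{ylz}, and we reprove it. Our pigeonhole step is a perturbed form of the fact that greedy updates can recover a fixed matrix in $n$ steps, known for SR1 \cite{rn,lyz-jmlr}. Maximal inequalities for supermartingales are applied to randomized iterative methods in, for example, \cite{anderson}. What we add is that a suitable weight makes the sum $R_k$ control the whole iteration, at exactly the rate in Eq.~\eqref{eq:ylz}, so that the first stage is unnecessary.

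\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. Thus $\norm{\mA}\le\norm{\mA}_F\le\sqrt n\norm{\mA}$ for $\mA\in\sR^{n\times n}$. The coordinate vectors are $\ve_1,\dots,\ve_n$. We fix a solution $\vx^*$ of Eq.~\eqref{obj} and put
\[
r_k:=\norm{\vx_k-\vx^*},\qquad \mJ_k:=\mJ(\vx_k),\qquad \mJ_*:=\mJ(\vx^*),\qquad \rho:=\sqrt{1-\frac1n}.
\]
Since $n\ge2$, we have $\rho\ge1/\sqrt2>2/3$. We use the mean value inequality: if $\mG$ is differentiable and $\norm{\mG'}\le L$ on the segment from $\vx$ to $\vy$, then $\norm{\mG(\vx)-\mG(\vy)}\le L\norm{\vx-\vy}$.

\subsection{Two Assumptions}
\begin{assume}\label{ass:lip}
There is $M\ge0$ such that $\norm{\mJ(\vx)-\mJ_*}\le M\norm{\vx-\vx^*}$ for all $\vx$.
\end{assume}
\begin{assume}\label{ass:reg}
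The matrix $\mJ_*$ is nonsingular. We write $c:=\|\mJ_*^{-1}\|$.
\end{assume}
These are the assumptions of \cite{ylz}, without the requirement that the iteration be well defined.

\subsection{Broyden's Update}
Broyden's update of $\mB$ towards $\mA$ along a unit vector $\vu$ is $\mB_+:=\mB+(\mA-\mB)\vu\vu^\top$. For $\vu=\ve_i$, it overwrites the $i$-th column of $\mB$ with that of $\mA$.

\begin{lemma}\label{lemma:update}
Let $\vu\in\{\ve_1,\dots,\ve_n\}$ either maximize $\norm{(\mB-\mA)\vu}$ or be uniformly random. Then
\[
\norm{\mB_+-\mA}\le\norm{\mB-\mA},\qquad \E\norm{\mB_+-\mA}_F\le\rho\norm{\mB-\mA}_F .
\]
\end{lemma}
\begin{proof}
With $\mD=\mB-\mA$ we have $\mB_+-\mA=\mD(\mI_n-\vu\vu^\top)$, which gives the first bound. This matrix is $\mD$ with one column set to zero. The squared column norms of $\mD$ have mean $\norm{\mD}_F^2/n$, and their maximum is at least their mean. So $\E\norm{\mB_+-\mA}_F^2\le\rho^2\norm{\mD}_F^2$ for both choices, and Jensen's inequality gives the second bound.
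\end{proof}

\section{Greedy and Random Broyden's Method}\label{sec:method}

\subsection{Algorithm Description}
Algorithm~\ref{algo} is the method of \cite{ylz}. Ties in the greedy rule are broken arbitrarily. We write $\E_k$ for the expectation conditional on $\vu_0,\dots,\vu_{k-1}$, and note that these directions determine both $\mB_k$ and $\vx_{k+1}$. For the greedy rule, all expectations can be dropped. If $r_k=0$, then $r_{k+1}=0$, and we read $r_{k+1}/r_k$ as $0$.

\begin{algorithm}[ht]
\caption{Greedy or Random Broyden's Method \cite{ylz}}\label{algo}
\begin{algorithmic}[1]
\STATE Input: $\vx_0\in\sR^n$ and $\mB_0\in\sR^{n\times n}$.
\FOR{$k=0,1,2,\dots$}
\STATE $\vx_{k+1}=\vx_k-\mB_k^{-1}\mF(\vx_k)$.
\STATE Pick $\vu_k\in\{\ve_1,\dots,\ve_n\}$ to maximize $\norm{(\mB_k-\mJ_{k+1})\vu_k}$ (\emph{greedy rule}),\\ or uniformly and independently of the past (\emph{random rule}).
\STATE $\mB_{k+1}=\mB_k+(\mJ_{k+1}-\mB_k)\vu_k\vu_k^\top$.
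\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Motivation}
If the Jacobian were constant, Lemma~\ref{lemma:update} would shrink the matrix error by the factor $\rho$ at every step. The difficulty is that the target moves from $\mJ_k$ to $\mJ_{k+1}$. However, this drift is at most proportional to $r_k$, and $r_k$ is halved at every step as long as the errors are small. Halving is faster than the rate $\rho$ that we are aiming for. If $r_k$ is added to the matrix error with a large enough weight, its surplus decrease therefore pays for the drift within the same step.

This leads us to the following measure, in its spectral and Frobenius forms:
\begin{equation}\label{eq:pot}
\Psi_k:=c\norm{\mB_k-\mJ_k}+8a_k,\qquad
\Phi_k:=c\norm{\mB_k-\mJ_k}_F+8a_k,\qquad\text{where } a_k:=\sqrt n\,cMr_k .
\end{equation}
Clearly $\Psi_k\le\Phi_k\le\sqrt n\,\Psi_k$.

\subsection{Main Results}

\begin{thm}\label{thm:main}
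Let $n\ge2$, let Assumptions~\ref{ass:lip} and \ref{ass:reg} hold, and suppose that
\begin{equation}\label{eq:init}
\Psi_0=8\sqrt n\,cM\norm{\vx_0-\vx^*}+c\norm{\mB_0-\mJ(\vx_0)}\le\frac13 .
\end{equation}
Then, under either rule and for all $k\ge0$, the matrix $\mB_k$ is nonsingular, $r_{k+1}\le r_k/2$, and
\begin{equation}\label{eq:main}
\E\big[c\norm{\mB_k-\mJ_k}_F\big]\le\Phi_0\Big(1-\frac1n\Big)^{k/2},
\qquad
\E\left[\frac{r_{k+1}}{r_k}\right]\le\frac32\,\Phi_0\Big(1-\frac1n\Big)^{k/2}.
\end{equation}
\end{thm}

If Eq.~\eqref{eq:ylz-init} holds in the Frobenius norm, then $\Psi_0\le\Phi_0\le1/3$. So Theorem~\ref{thm:main} contains the Frobenius version, with the constants $1/3$ and $1/2$ in place of $e$. If Eq.~\eqref{eq:ylz-init} holds only in the spectral norm, the theorem still applies, with $\Phi_0\le\sqrt n/3$.

The next two theorems give explicit rates for each rule. The first contains the spectral version for the greedy rule.

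\begin{thm}\label{thm:greedy}
Under the hypotheses of Theorem~\ref{thm:main}, the greedy rule gives, for all $k\ge0$,
\[
c\norm{\mB_k-\mJ_k}\le\Big(1-\frac1n\Big)^{k/2},\qquad
r_{k+1}\le\frac32\Big(1-\frac1n\Big)^{k/2}r_k ,
\]
and hence $r_k\le(3/2)^k(1-1/n)^{k(k-1)/4}\,r_0$. Moreover, $c\norm{\mB_k-\mJ_*}_F\le(1-1/n)^{k/2}$ for $k\ge n+1$.
\end{thm}

\begin{thm}\label{thm:random}
Let $0<\delta<1$. Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$ the random rule gives, simultaneously for all $k\ge1$,
\[
r_k\le\Big(\frac{3\Phi_0}{2\delta}\Big)^k\Big(1-\frac1n\Big)^{k(k-1)/4}r_0,\qquad
c\norm{\mB_k-\mJ_*}_F\le\frac{\Phi_0}{\delta}\Big(1-\frac1n\Big)^{k/2}.
\]
\end{thm}

The only remaining case is the spectral version for the random rule, and it is false.

\begin{prop}\label{prop:lower}
For every $n\ge3$, there are an instance satisfying Assumptions~\ref{ass:lip} and \ref{ass:reg} and Eq.~\eqref{eq:ylz-init} in the spectral norm, and an index $k$, such that under the random rule
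\[
\min\left\{\E\big[c\norm{\mB_k-\mJ_k}\big],\ \E\left[\frac{r_{k+1}}{r_k}\right]\right\}>\frac{\sqrt n}{20}\Big(1-\frac1n\Big)^{k/2}.
\]
\end{prop}

For $n\ge3000$ this violates both bounds in Eq.~\eqref{eq:ylz}. It also shows that the constants $\sqrt n/3$ and $\sqrt n/2$, which Theorem~\ref{thm:main} gives in this case, are optimal within a factor of $10$.

\subsection{Comparison of Rates and Proofs}

The table lists the two constants in Eq.~\eqref{eq:ylz} for each case.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Ye, Lin and Zhang \cite{ylz} & This paper\\
\midrule
Frobenius version, both rules & $e,\ e$ & $1/3,\ 1/2$\\
Spectral version, greedy rule & $e,\ e$ (stated only) & $1,\ 3/2$\\
Spectral version, random rule & $e,\ e$ (false for large $n$) & $\sqrt n/3,\ \sqrt n/2$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:greedy} implies \cite[Theorem 4.4]{ylz}, which has $e^k$ in place of $(3/2)^k$ and requires $k\ge4n+3$ for the matrix bound. Since $\Phi_0\le\sqrt n/3$, Theorem~\ref{thm:random} implies \cite[Theorem 4.5]{ylz}, whose rate is $(4n^2e/\delta)^k(1-\frac1{n+1})^{k(k-1)/4}$.

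The proof in \cite{ylz} arrives at a recursion of the form $\E_kR_{k+1}\le\rho R_k(1+O(a_k))$. To use it, one must already know that the iterates stay near $\vx^*$ and that $\sum_ka_k$ is bounded. That takes a separate induction with a free contraction factor $q$ \cite[Lemma 5.4]{ylz}, a proof that a feasible $q$ exists \cite[Corollary 5.5]{ylz}, and an estimate of the product of the error factors. Our recursion has no error factor, and its hypothesis $\Psi_k\le1/3$ reproduces itself. All three steps disappear.

\section{Analysis of Greedy and Random Broyden's Method}\label{sec:analysis}

Replacing $(\mF,\mB_0,M)$ by $(c\mF,c\mB_0,cM)$ multiplies every $\mB_k$ by $c$ and leaves $\vx_k$, $\vu_k$ and the quantities in Eq.~\eqref{eq:pot} unchanged. So we assume $c=1$. In particular, $\norm{\mJ_*\vv}\ge\norm{\vv}$ for all $\vv$.

\begin{lemma}\label{lemma:step}
Let $n\ge2$ and let Assumptions~\ref{ass:lip} and \ref{ass:reg} hold. If $\Psi_k\le1/3$, then $\mB_k$ is nonsingular and
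\begin{equation}\label{eq:step}
r_{k+1}\le\tfrac32\Psi_kr_k\le\tfrac12r_k,\qquad
\Psi_{k+1}\le\Psi_k,\qquad
\E_k\Phi_{k+1}\le\rho\,\Phi_k .
\end{equation}
\end{lemma}

\begin{proof}
For every $\vz$ in the ball $\norm{\vz-\vx^*}\le r_k$, Assumption~\ref{ass:lip} gives $\norm{\mJ_k-\mJ(\vz)}_F\le\sqrt n\cdot2Mr_k=2a_k$. Hence
\begin{equation}\label{eq:ball}
\norm{\mB_k-\mJ(\vz)}\le\Psi_k-6a_k,\qquad \norm{\mB_k-\mJ(\vz)}_F\le\Phi_k-6a_k .
\end{equation}
We use this three times.

\emph{At $\vz=\vx^*$}, it gives $\norm{\mB_k\vv}\ge\norm{\mJ_*\vv}-\Psi_k\norm{\vv}\ge\frac23\norm{\vv}$ for all $\vv$. So $\mB_k$ is nonsingular.

\emph{On the segment from $\vx^*$ to $\vx_k$}, it bounds the derivative of $\mG(\vz):=\mB_k\vz-\mF(\vz)$ by $\Psi_k$. So
\[
\tfrac23r_{k+1}\le\norm{\mB_k(\vx_{k+1}-\vx^*)}=\norm{\mG(\vx_k)-\mG(\vx^*)}\le\Psi_kr_k .
\]
This is the first claim in Eq.~\eqref{eq:step}. It shows that $\vx_{k+1}$ lies in the ball and that $8a_{k+1}\le4a_k$.

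\emph{At $\vz=\vx_{k+1}$}, it combines with Lemma~\ref{lemma:update}, for $\mB=\mB_k$ and $\mA=\mJ_{k+1}$, to give
\[
\Psi_{k+1}\le(\Psi_k-6a_k)+4a_k\le\Psi_k,\qquad
\E_k\Phi_{k+1}\le\rho\,(\Phi_k-6a_k)+4a_k\le\rho\,\Phi_k,
\]
where the last step uses $\rho\ge2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lemma:step} and induction, $\Psi_k\le1/3$ for every $k$ and every realization of the directions. So every $\mB_k$ is nonsingular, Eq.~\eqref{eq:step} always holds, and $\E\Phi_k\le\rho^k\Phi_0$. Now Eq.~\eqref{eq:main} follows from $\norm{\mB_k-\mJ_k}_F\le\Phi_k$ and $r_{k+1}/r_k\le\frac32\Psi_k\le\frac32\Phi_k$.
\end{proof}

This completes the proof of the main theorem. The other two theorems follow from Eq.~\eqref{eq:step} and the bound $\norm{\mB_k-\mJ_*}_F\le\Phi_k$, which comes from Eq.~\eqref{eq:ball} at $\vz=\vx^*$.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
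It suffices to show that $\Psi_k\le\rho^k$ for all $k$ and that $\Phi_k\le\rho^k$ for $k\ge n+1$.

Let $t$ be the first step at which a direction is repeated, say $\vu_t=\vu_s$ with $s<t$. There are only $n$ directions, so $t\le n$. The repeated column has not changed since step $s$, that is, $\mB_t\vu_t=\mJ_{s+1}\vu_t$. By the greedy rule, every column of $\mB_t-\mJ_{t+1}$, and hence of $\mB_{t+1}-\mJ_{t+1}$, has norm at most
\[
\norm{(\mJ_{s+1}-\mJ_{t+1})\vu_t}\le M(r_{s+1}+r_{t+1})\le Mr_0 .
\]
Therefore $\Phi_{t+1}\le a_0+8a_{t+1}\le5a_0\le\Psi_0\le1/3$.

Bernoulli's inequality gives $\rho^n=(1-1/n)^{n/2}\ge1/2$, so $\rho^{t+1}\ge\rho^{n+1}\ge1/3$. For $k\le t$ we thus have $\Psi_k\le1/3\le\rho^k$. For $k>t$, Eq.~\eqref{eq:step} gives $\Psi_k\le\Phi_k\le\rho^{k-t-1}\Phi_{t+1}\le\rho^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Ville's inequality \cite{ville} states that a nonnegative supermartingale $(Z_k)$ with deterministic $Z_0$ satisfies $\sP(\sup_kZ_k>Z_0/\delta)\le\delta$. By Eq.~\eqref{eq:step}, it applies to $Z_k=\rho^{-k}\Phi_k$. So with probability at least $1-\delta$, we have $\Phi_k\le\rho^k\Phi_0/\delta$ for all $k$. This gives the matrix bound. Multiplying the inequalities $r_{j+1}\le\frac32\Phi_jr_j$ for $j<k$ gives the bound on $r_k$.
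\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and \ref{thm:random} use the update only through Lemma~\ref{lemma:update} and $\rho\ge2/3$. Suppose $\vu_k\vu_k^\top$ is replaced by an independent random orthogonal projector $\mP_k$ with $\E\mP_k=\frac mn\mI_n$, where $1\le m\le n/2$. Then $\E\norm{\mD(\mI_n-\mP_k)}_F^2=(1-\frac mn)\norm{\mD}_F^2$, so both theorems hold with $1-\frac mn$ in place of $1-\frac1n$. The case $m=1$ covers the isotropic directions of \cite[Eq.~(11)]{ylz}, and larger $m$ gives block updates of the kind studied in \cite{block}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the explicit rates of the greedy and random Broyden's methods from one inequality: $\mB_k$ is close to every Jacobian on the ball of radius $r_k$ around $\vx^*$. That inequality makes the step well defined and halves the radius, and the halving pays for the movement of the Jacobian. The argument also separates the roles of the two norms. A small initial error in the spectral norm keeps both methods stable, while the Frobenius norm sets the constant in our rate for the random method.

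\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
The obstruction is the coupon collector's problem. Take $\mF(\vx)=\vx$, so that $\vx^*=\bm0$, $c=1$, and Assumption~\ref{ass:lip} holds with $M=1$. Let
\[
\mB_0=\tfrac34\mI_n,\qquad \vx_0=\varepsilon(1,\dots,1)^\top,\qquad \varepsilon=\frac1{576n}.
\]
In the spectral norm, the left side of Eq.~\eqref{eq:ylz-init} equals $\frac1{12}+\frac14=\frac13$.

Let $U_k$ be the set of coordinates not drawn in steps $0,\dots,k-1$, and let $N_k=|U_k|$. The matrix $\mB_k$ is diagonal, with entries $3/4$ on $U_k$ and $1$ elsewhere. So the step $\vx_{k+1}=(\mI_n-\mB_k^{-1})\vx_k$ multiplies the coordinates in $U_k$ by $-1/3$ and sets the others to zero. As the sets $U_k$ decrease, we get $r_{k+1}=\varepsilon\,3^{-(k+1)}\sqrt{N_k}$. If $k\ge1$ and $N_k\ge1$, then $N_{k-1}\le N_k+1\le2N_k$, and therefore
\begin{equation}\label{eq:lower}
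\norm{\mB_k-\mJ_k}=\frac14>\frac15,\qquad
\frac{r_{k+1}}{r_k}=\frac13\sqrt{\frac{N_k}{N_{k-1}}}\ge\frac1{3\sqrt2}>\frac15 .
\end{equation}

Next, $\mu_k:=\E N_k=n\rho^{2k}$ and $\E[N_k(N_k-1)]=n(n-1)(1-2/n)^k\le\mu_k^2$. So $N_k$ has variance at most $\mu_k$, and Chebyshev's inequality gives $\sP(N_k=0)\le1/\mu_k$.

Let $k$ be the largest index with $\mu_k\ge2$. Then $k\ge1$, because $\mu_1=n-1\ge2$. Also $\mu_k\le2\mu_{k+1}<4$, that is, $\sqrt n\,\rho^k<2$. For this $k$, Eq.~\eqref{eq:lower} holds with probability at least $1/2$. Both expectations are therefore at least $1/10>\sqrt n\,\rho^k/20$.
\end{proof}

\end{document}
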